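\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hh}{\mathbb{H}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\wt}[1]{\widetilde{#1}}
\newcommand{\vv}[1]{\overrightarrow{#1}}
\DeclareMathOperator{\argmin}{argmin}

\title{Gap theorems for the metastability of the Halpern-type proximal point algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study, in each individual complete CAT(0) space, how many times the counterfunction has to be iterated in a uniform rate of metastability for the Halpern-type proximal point algorithm, with vanishing non-summable weights and step-sizes bounded away from $0$. Let $\eps$ be the error and let $b$ bound the distance from the initial data to a solution. If the space is not Gromov hyperbolic, at least $\lceil b^2/\eps^2\rceil-1$ iterations are needed for all $b$ and $\eps$; if it is, $O(b)$ iterations suffice for each large enough $\eps$. As $\eps\to0$, order $\eps^{-2}$ iterations are needed unless the space is an $\R$-tree, where $2b/\eps$ suffice. The lower bounds already hold for the minimization of Lipschitz convex functions.
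\end{abstract}

\section{Introduction}

The proximal point algorithm looks for a solution of an optimization problem by successively applying resolvents $T_n$ of orders $\gamma_n$. By an example of G\"uler \cite{Gul91}, it need not converge strongly. Kamimura and Takahashi \cite{KamTak00} and Xu \cite{Xu02} repaired this by adding an anchor point $u$ in the manner of Halpern \cite{Hal67}, which gives the {\it Halpern-type proximal point algorithm}
\begin{equation}\label{hppa}
x_{n+1}=\alpha_nu+(1-\alpha_n)T_nx_n.
\end{equation}
Building on work of Aoyama and Toyoda \cite{AoyToy17}, Sipo\c s \cite{Sip22} proved that \eqref{hppa} converges to the solution nearest to $u$ in any complete CAT(0) space, for any jointly $(P_2)$ family $(T_n)$ with a common fixed point, provided that
\begin{equation}\label{adm}
(\alpha_n)\subseteq(0,1],\qquad \lim_{n\to\infty}\alpha_n=0,\qquad\sum_{n=0}^\infty\alpha_n=\infty,\qquad \gamma:=\inf_n\gamma_n>0.
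\end{equation}

Theorems of this kind do not in general come with uniform or computable rates of convergence \cite{Neu15}. What proof mining \cite{Koh08} provides is a {\it rate of metastability} in the sense of Tao \cite{Tao08}: given $\eps>0$ and a `counterfunction' $g:\N\to\N$, a bound on some $N$ such that the terms with indices between $N$ and $N+g(N)$ are within $\eps$ of each other. Such rates were found for \eqref{hppa} in linear spaces in \cite{Koh20,Pin21,LeuPin21} and in CAT(0) spaces in \cite[Theorem 4.10]{Sip22}.

These rates are built by iterating $g$, and for rapidly growing $g$ their size is governed by the number of iterations. The basic estimate, due to Kohlenbach \cite{Koh11} in Hilbert spaces and to Kohlenbach and Leu\c stean \cite{KohLeu12} in CAT(0) spaces, is that $\lceil b^2/\eps^2\rceil$ iterations suffice for the resolvent curve of a nonexpansive mapping, where $b$ bounds the distance from the anchor to a solution. It enters \cite{Sip22} as Proposition 4.8, and it also underlies recent rates such as those of Dumitru and Leu\c stean \cite{DumLeu26}. The estimate takes no account of the geometry of the space, so one may hope to do better in a particular space, such as the hyperbolic plane used for the experiments in \cite{Sip22}.

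{\it We determine the complete CAT(0) spaces in which the quadratic dependence on $b$, and that on $1/\eps$, can be improved, and we show that any such improvement already implies a linear bound.}

Fix a complete CAT(0) space $X$ and parameters satisfying \eqref{adm}. Let $D_X(b,\eps)$ be the least number of iterations of $g$ in a uniform rate for \eqref{hppa} in $X$, where an arbitrary function independent of $g$ may be applied between the iterations (Definition~\ref{depth}). This shape of rate is modelled on the one studied by Kohlenbach and Safarik \cite{KohSaf14}. Let $W(X)\in[0,\infty]$ be the supremum of the widths of the arbitrarily long flat rectangles which $X$ almost contains (Definition~\ref{width}). It is finite exactly when $X$ is Gromov hyperbolic. We prove that, for all $b>0$,
$$D_X(b,\eps)\geq\left\lceil\frac{b^2}{\eps^2}\right\rceil-1\quad\text{if }\eps<W(X),\qquad\qquad D_X(b,\eps)\leq C(X,\eps)\cdot b\quad\text{if }\eps>2W(X).$$
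Thus, if the first inequality fails for a single pair $(b,\eps)$, then $X$ is {\bf Gromov hyperbolic} and the growth in $b$ is at most linear for all large $\eps$. For general parameters we do not settle the range $W(X)\leq\eps\leq2W(X)$. For constant step-sizes and slowly decreasing weights, such as $\alpha_n=1/\sqrt{n+1}$, the transition occurs exactly at $W(X)$, and the lower bound is an equality whenever $b^2/\eps^2$ is not an integer.

There is a second gap at small scales. If $X$ is an {\bf $\R$-tree}, then $D_X(b,\eps)\leq2b/\eps$. In every other space and for every $\delta>0$, we have $D_X(b,\eps)\geq(1-\delta)b^2/\eps^2$ as soon as $b$ and $\eps/b$ are small enough. No local compactness, lower curvature bound or extendability of geodesics is assumed. Moreover, the lower bounds hold for every method that converges to the nearest minimizer and is stable in the sense of Definition~\ref{scheme}, including the Tikhonov-type algorithm and the resolvent curve.

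The lower bounds come from nested convex sets on which the projections of the anchor zigzag. In the Euclidean plane, this idea goes back to Torralba's Tikhonov path of infinite length \cite{Tor96}, made smooth by Bolte and Pauwels \cite{BolPau22}. As a by-product, we obtain such paths in every complete CAT(0) space other than an $\R$-tree. The difficulty is that $X$ need not contain any flat piece, while a jump of size $\eps$ may only use up an amount of order $\eps^2$ of the distance to the anchor. The links between hyperbolicity or dimension and the presence of almost flat pieces are classical, see the flat plane theorem \cite[III.H.1.5]{BriHae99} and Kleiner \cite{Kle99}; we prove the versions that we need. Our statements are inspired by Gromov's gap theorem for isoperimetric inequalities \cite{Gro87} and its sharp form due to Wenger \cite{Wen08}, although the proofs use neither.

Section~\ref{sec:prelim} contains the definitions and the known facts that we use. The lower bounds are Theorems~\ref{low-large} and~\ref{low-small} in Section~\ref{sec:low}. In Section~\ref{sec:up} we prove the upper bounds, deduce the gap theorems (Theorems~\ref{gap-large} and~\ref{gap-small}) and work out the case of the hyperbolic plane.

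\section{Preliminaries}\label{sec:prelim}

Throughout, $(X,d)$ is a complete CAT(0) space; see \cite{BriHae99,Bac14} for background. We write $[x,y]$ for the geodesic segment from $x$ to $y$ and $(1-t)x+ty$ for its point at distance $td(x,y)$ from $x$. Square brackets also denote intervals of reals or of integers. The metric is convex, and
\begin{equation}\label{cat}
d^2(z,(1-t)x+ty)\leq(1-t)d^2(z,x)+td^2(z,y)-t(1-t)d^2(x,y).
\end{equation}

The Alexandrov angle $\angle_u(x,y)$ satisfies the triangle inequality, is continuous in $x,y\neq u$, and is at most the Euclidean comparison angle. The last fact and the law of cosines give
\begin{equation}\label{sine}
d(x,y)\geq d(u,y)\sin\angle_u(x,y).
\end{equation}
If two unit speed geodesics $\sigma$, $\sigma'$ issuing from $u$ form an angle $\theta$, then $d(\sigma(t),\sigma'(t))/t\to2\sin(\theta/2)$ as $t\to0$. If an angle of a triangle equals its comparison angle, then the convex hull of the triangle is isometric to that of its comparison triangle (the flat triangle lemma \cite[II.2.9]{BriHae99}).

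The projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive. If $y=P_Cx$ and $z\in C$, then all points of $[x,y]$ project to $y$, the angle $\angle_y(x,z)$ is at least $\pi/2$ when defined \cite[II.2.4]{BriHae99}, and hence
\begin{equation}\label{pyth}
d^2(x,z)\geq d^2(x,y)+d^2(y,z).
\end{equation}

The space is {\it Gromov hyperbolic} if there is a $\delta\geq0$ such that each side of each geodesic triangle lies within distance $\delta$ of the union of the other two sides. It is an {\it $\R$-tree} if one may take $\delta=0$.

Let $\omega$ be a non-principal ultrafilter on $\N$. By an {\it ultralimit} of $X$ we mean the ultralimit of $(X,d,o^n)$ for some base points $o^n$, without rescaling. If the metric is multiplied by positive factors tending to $0$, one obtains an {\it asymptotic cone}. Both are complete CAT(0) spaces \cite[II.3.10]{BriHae99}. If $(x^n)$ and $(y^n)$ represent $x$ and $y$, then $((1-t)x^n+ty^n)$ represents $(1-t)x+ty$. Consequently, distances to segments and projections onto segments pass to the limit. By a theorem of Gromov, a geodesic space all of whose asymptotic cones are $\R$-trees is Gromov hyperbolic (see \cite[Chapter 11]{DruKap18}).

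\begin{definition}\label{width}
The {\em flat width} $W(X)$ is the supremum of all $w>0$ such that for all $L,\eta>0$ there is a map from the Euclidean rectangle $[0,L]\times[0,w]$ to $X$ which changes distances by at most $\eta$. If there is no such $w$, we put $W(X):=0$.
\end{definition}

For given $L$ and $w$, such maps exist for all $\eta$ if and only if the rectangle embeds isometrically into an ultralimit of $X$: in one direction one passes to the limit, and in the other one lifts a finite net.

Put $\langle\vv{xy},\vv{uv}\rangle:=\frac12(d^2(x,v)+d^2(y,u)-d^2(x,u)-d^2(y,v))$. This quantity is at most $d(x,y)d(u,v)$ by \cite{BerNik08}. Following \cite{LeuNicSip18}, a family $(T_n)$ of self-mappings of $X$ is {\it jointly $(P_2)$} with respect to $(\gamma_n)$ if, for all $i,j\in\N$ and $x,y\in X$,
$$\frac1{\gamma_j}\langle\vv{T_ixT_jy},\vv{yT_jy}\rangle\leq\frac1{\gamma_i}\langle\vv{T_ixT_jy},\vv{xT_ix}\rangle.$$
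The $T_n$ are then nonexpansive and have the same fixed points. For any fixed point $p$, one has
\begin{align}
d^2(T_ix,p)&\leq d^2(x,p)-d^2(x,T_ix),\label{fejer}\\
d(T_ix,T_jx)&\leq\frac{|\gamma_i-\gamma_j|}{\gamma_i}\,d(x,T_ix),\label{compare}\\
\frac{d(T_ix,T_jT_ix)}{\gamma_j}&\leq\frac{d(x,T_ix)}{\gamma_i}.\label{mono}
\end{align}
The first two are \cite[Lemma 3.2 and Proposition 3.10]{LeuNicSip18}, and the third follows by taking $y=T_ix$ in the definition, as in \cite[Proposition 3.12]{LeuNicSip18}. The main example from \cite{LeuNicSip18} for us is $T_n=J_{\gamma_nf}$, where $f:X\to\R$ is convex and continuous and $J_{\lambda f}x$ is the minimizer of $f+\frac1{2\lambda}d^2(x,\cdot)$. Here the fixed point set is $\argmin f$.

We fix from now on sequences $(\alpha_n)$ and $(\gamma_n)$ satisfying \eqref{adm}.

\begin{theorem}[{\cite[Theorem 3.4 and Corollary 3.5]{Sip22}}]\label{conv}
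Let $(T_n)$ be jointly $(P_2)$ with respect to $(\gamma_n)$, with fixed point set $F\neq\emptyset$, and let $u\in X$. Then every sequence satisfying \eqref{hppa} converges to $P_Fu$. So does every sequence satisfying the Tikhonov-type recurrence $x_{n+1}=T_n(\alpha_nu+(1-\alpha_n)x_n)$.
\end{theorem}

For $b>0$, let $\cH_X(b)$ be the set of all sequences \eqref{hppa} in $X$ for which $(T_n)$ is jointly $(P_2)$ with respect to $(\gamma_n)$ and has a fixed point $p$ with $d(u,p)\leq b$ and $d(x_0,p)\leq b$. (The constant $b$ in \cite[Theorem 4.10]{Sip22} is twice ours.) By induction, such sequences satisfy $d(T_nx_n,p)\leq d(x_n,p)\leq b$. For $g:\N\to\N$, put $\wt g(n):=n+g(n)$. A superscript $(k)$ denotes $k$-fold composition.

\begin{definition}\label{depth}
The {\em $\eps$-depth} of a set $\mathcal S$ of sequences is the least $k\in\N$ (or $\infty$, if there is none) for which there is a nondecreasing $h:\N\to\N$, with $h(n)\geq n$ for all $n$, having the following property. For every $(x_n)\in\mathcal S$ and every nondecreasing $g:\N\to\N$ there is an
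$$N\leq(h\circ\wt g)^{(k)}(h(0))$$
such that $d(x_i,x_j)\leq\eps$ for all $i,j\in[N,\wt g(N)]$. We denote the $\eps$-depth of $\cH_X(b)$ by $D_X(b,\eps)$.
\end{definition}

The function $h$ may depend on $X$, $b$, $\eps$ and the parameters, and it need not be computable. A lower bound on the depth therefore applies whatever moduli for the parameters a rate is allowed to use. Note that $D_X(b,\eps)$ is nondecreasing in $b$.

\section{Lower bounds}\label{sec:low}

\subsection{Preparatory lemmas}

We first reduce the lower bounds to a problem about convex sets.

\begin{definition}\label{scheme}
A {\em stable scheme} assigns to each $u\in X$ and each Lipschitz convex $f:X\to\R$ with $\argmin f\neq\emptyset$ a sequence $(x_n^f)$ (we omit $u$ from the notation) such that:
\begin{enumerate}[(i)]
\item $x_n^f=u$ for all $n$ if $f=0$;
\item $(x_n^f)$ converges to $P_{\argmin f}u$;
\item for some nondecreasing sequence $(L_n)$ of positive numbers independent of $f$, we have $d(x_n^f,x_n^{f+\vp})\leq cL_n$ whenever $\vp$ is convex and $c$-Lipschitz and both sequences are defined.
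\end{enumerate}
Its {\em depth at $(b,\eps)$} is the $\eps$-depth of the set of all its sequences with $d(u,\argmin f)\leq b$.
\end{definition}

\begin{lemma}\label{schemes}
The following are stable schemes:
\begin{enumerate}[(a)]
\item the Halpern-type and the Tikhonov-type algorithm, with $x_0=u$ and $T_n=J_{\gamma_nf}$;
\item the Tikhonov path $x_n=J_{(n+1)f}u$;
\item the resolvent curve of $J_f$, given implicitly by $x_n=\frac1{n+1}u+\frac n{n+1}J_fx_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Property (i) is clear. Property (ii) follows from Theorem~\ref{conv}, \cite[Section 5]{Sip21} and \cite[Theorem 2.2]{Sip22}, respectively.

For (iii), put $G:=f+\frac1{2\lambda}d^2(x,\cdot)$, $y:=J_{\lambda f}x$ and $y':=J_{\lambda(f+\vp)}x$. By \eqref{cat} and minimality,
$$G(y')\geq G(y)+\frac{d^2(y,y')}{2\lambda},\qquad(G+\vp)(y)\geq(G+\vp)(y')+\frac{d^2(y,y')}{2\lambda}.$$
Adding these gives $d^2(y,y')\leq\lambda(\vp(y)-\vp(y'))$, so $d(y,y')\leq c\lambda$. Since the proximal mappings are nonexpansive, we may take $L_n:=\sum_{j\leq n}\gamma_j$ in (a) and $L_n:=n+1$ in (b). In (c), the distance $e$ between the two points satisfies $e\leq\frac n{n+1}(e+c)$, so $L_n:=n+1$ works again.
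\end{proof}

In particular, any lower bound on the depth of all stable schemes is a lower bound on $D_X(b,\eps)$.

\begin{definition}
A {\em chain} is a finite or infinite sequence $z_0=u,z_1,z_2,\ldots$ such that $z_i=P_{C_i}u$ for $i\geq1$, where $C_1\supseteq C_2\supseteq\cdots$ are closed convex sets with a common point. A {\em $(b,\eps)$-chain of length $k$} is a chain $z_0,\ldots,z_k$ with $d(u,z_k)\leq b$ and $d(z_{i-1},z_i)>\eps$ for all $i\in[1,k]$.
\end{definition}

\begin{proposition}\label{realize}
Consider any stable scheme.
\begin{enumerate}[(i)]
\item If there is a $(b,\eps)$-chain of length $k$, then the depth of the scheme at $(b,\eps)$ is at least $k$.
\item If $(z_i)$ is an infinite chain, then there are a Lipschitz convex $f$ with a minimizer and indices $m_1<m_2<\cdots$ such that $d(x^f_{m_i},z_i)\leq2^{1-i}$ for all $i\geq1$.
\end{enumerate}
\end{proposition}

\begin{proof}
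We shall choose numbers $c_i>0$ and put $f_i:=\sum_{j=1}^ic_jd(\cdot,C_j)$. Then $f_0=0$ and $\argmin f_i=C_i$ for $i\geq1$, so $x_n^{f_i}\to z_i$ as $n\to\infty$.

(i) Let $k\geq1$ and let $h$ be nondecreasing with $h(n)\geq n$. Take $\eta>0$ such that $d(z_{i-1},z_i)>\eps+4\eta$ for all $i$. Put $n_{-1}:=-1$, $m_0:=0$ and $n_0:=h(0)$. For $i=1,\ldots,k$ in turn, choose $c_i$ with $c_iL_{n_{i-1}}\leq\eta/k$, then choose $m_i>n_{i-1}$ with $d(x_n^{f_i},z_i)\leq\eta$ for all $n\geq m_i$, and put $n_i:=h(n_{i-1}+m_i)\geq m_i$.

Let $x_n:=x_n^{f_k}$. For $i\in[0,k]$ and $n\in[m_i,n_i]$, we have
$$d(x_n,z_i)\leq\eta+\sum_{j=i+1}^kc_jL_n\leq2\eta.$$
Define $g(N):=m_{i+1}$ if $n_{i-1}<N\leq n_i$ with $i\in[0,k-1]$, and $g(N):=m_k$ if $N>n_{k-1}$. Then $g$ is nondecreasing and $(h\circ\wt g)^{(k-1)}(h(0))=n_{k-1}$. If $n_{i-1}<N\leq n_i$ with $i\leq k-1$, then $[N,\wt g(N)]$ contains both $n_i$ and $m_{i+1}$, and
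$$d(x_{n_i},x_{m_{i+1}})\geq d(z_i,z_{i+1})-4\eta>\eps.$$
So no $N\leq n_{k-1}$ has the required property. As $h$ was arbitrary, the depth exceeds $k-1$.

(ii) Put $m_0:=0$. Successively choose $c_i$ with $c_i\max(1,L_{m_{i-1}})\leq2^{-i}$ and $m_i>m_{i-1}$ with $d(x^{f_i}_{m_i},z_i)\leq2^{-i}$. The function $f:=\sum_jc_jd(\cdot,C_j)$ is convex and $1$-Lipschitz, and it vanishes on $\bigcap_jC_j$. Finally, $d(x_{m_i}^f,x_{m_i}^{f_i})\leq L_{m_i}\sum_{j>i}c_j\leq2^{-i}$.
\end{proof}

The next lemma gives a chain in the Euclidean plane which attains equality in \eqref{pyth} at each step and which fits in a strip no wider than its steps.

\begin{lemma}\label{zigzag}
Let $a>0$. There are points $z_0=0,z_1,z_2,\ldots\in\R^2$, all lying in a closed horizontal strip of width $a$, such that for all $i\geq1$ the first coordinate of $z_i$ is positive and
$$|z_i|=a\sqrt i,\qquad|z_i-z_{i-1}|=a,\qquad\langle z_j,z_i\rangle\geq|z_i|^2\quad\text{for all }j\geq i.$$
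\end{lemma}

\begin{proof}
For $i\geq1$, put $r_i:=a\sqrt i$ and $\theta_i:=\arctan(1/\sqrt i)$, so that $\cos\theta_i=r_i/r_{i+1}$. The sequence $(\theta_i)$ decreases to $0$. It is convex, since the derivative $-1/(2\sqrt x(1+x))$ of $\arctan(1/\sqrt x)$ is increasing. Hence the numbers $\vp_i:=\sum_{j\geq0}(-1)^j\theta_{i+j}$ satisfy
$$0\leq\vp_{i+1}\leq\vp_i\leq\pi/4,\qquad\vp_i+\vp_{i+1}=\theta_i.$$
Put $z_i:=r_i(\cos\vp_i,(-1)^i\sin\vp_i)$. For $j>i$, the angle between $z_i$ and $z_j$ is at most $\vp_i+\vp_j\leq\theta_i$, so $\langle z_j,z_i\rangle\geq r_{i+1}r_i\cos\theta_i=r_i^2$, with equality for $j=i+1$. Thus $z_{i+1}-z_i$ is orthogonal to $z_i$ and has length $a$.

Looking at the second coordinate of this vector, we see that the numbers $t_i:=r_i\sin\vp_i$ satisfy $t_i+t_{i+1}=a\cos\vp_i$. The right-hand side is nondecreasing and at most $a$. So $t_{i+2}\geq t_i$, and therefore $\sup_{i\text{ odd}}t_i+\sup_{i\text{ even}}t_i\leq a$, which gives the strip.
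\end{proof}

At small scales we shall work in a thin, almost flat sector of $X$ itself.

\begin{lemma}\label{sector}
Assume that $X$ is not an $\R$-tree and let $\eta\in(0,1)$. Then there are $u\in X$, $R>0$, $\ell\in(0,\eta]$ and unit speed geodesics $\sigma_s:[0,R]\to X$, for $s\in[0,\ell]$, issuing from $u$, such that for all $s$ and $t$,
$$d(\sigma_s(R),\sigma_t(R))\leq R|s-t|,\qquad\angle(\sigma_s,\sigma_t)\leq|s-t|,\qquad\angle(\sigma_0,\sigma_\ell)\geq(1-\eta)\ell.$$
\end{lemma}

\begin{proof}
Suppose that all angles in $X$ are $0$ or $\pi$. Let $x,y,z\in X$ and $m:=P_{[x,y]}z$. The angles $\angle_m(x,z)$ and $\angle_m(y,z)$, when defined, are at least $\pi/2$ and thus equal $\pi$. Hence $m$ lies on all three sides of the triangle. It follows that $X$ is an $\R$-tree, a contradiction.

So there are $u$, $x$, $y$ with $0<\angle_u(x,y)<\pi$. Then $u\notin[x,y]$, and by moving $y$ towards $x$ we may assume that $\theta:=\angle_u(x,y)\in(0,\eta/2]$. As $2\sin(\theta/2)<\theta$, there are $x'\in[u,x]$ and $y'\in[u,y]$ at the same distance $R'>0$ from $u$ with $d(x',y')\leq\theta R'$.

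Put $R:=(1-\theta)R'$ and $\ell:=\theta/(1-\theta)\leq\eta$. Parametrize $[x',y']$ at constant speed by $c:[0,\ell]\to X$. Then $c$ is $R$-Lipschitz and $d(u,c(s))\geq R$ for all $s$. Let $\sigma_s$ be the initial part of $[u,c(s)]$ of length $R$. The point $\sigma_s(R)$ is the projection of $c(s)$ onto the closed ball $B(u,R)$, which gives the first inequality. Dividing the interval between $s$ and $t$ into $m$ equal parts, we get $\angle(\sigma_s,\sigma_t)\leq2m\arcsin(|s-t|/(2m))$, and letting $m\to\infty$ gives the second. The third holds since $\angle(\sigma_0,\sigma_\ell)=\theta=(1-\theta)\ell$.
\end{proof}

\begin{lemma}\label{balls}
In the setting of Lemma~\ref{sector}, let $0<r_1<r_2<\cdots\leq\eta R$ and $s_1,s_2,\ldots\in[0,\ell]$ be finite or infinite sequences such that
\begin{equation}\label{nest}
(s_j-s_i)^2\leq2(1-\eta)\left(1-\frac{r_i}{r_{i+1}}\right)\qquad\text{whenever }j>i.
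\end{equation}
Then $u$, followed by the points $z_i:=\sigma_{s_i}(r_i)$, is a chain.
\end{lemma}

\begin{proof}
Let $B_i$ be the closed ball with center $\sigma_{s_i}(R)$ and radius $R-r_i$, so that $z_i=P_{B_i}u$. For $j>i$, inequality \eqref{cat} along $\sigma_{s_j}$ gives
\begin{align*}
d^2(z_j,\sigma_{s_i}(R))&\leq(R-r_j)^2+Rr_j(s_j-s_i)^2\\
&\leq(R-r_j)^2+2(1-\eta)R(r_j-r_i)\\
&\leq(R-r_j)^2+(2R-r_i-r_j)(r_j-r_i)=(R-r_i)^2.
\end{align*}
So $z_j$ belongs to $C_j:=\bigcap_{i\leq j}B_i\subseteq B_j$, and hence $z_j=P_{C_j}u$. The $C_j$ have a common point, as does any decreasing sequence of nonempty bounded closed convex subsets of $X$.
\end{proof}

\subsection{Main results}

\begin{theorem}\label{low-large}
Let $0<\eps<W(X)$ and $b>0$. Then $X$ contains a $(b,\eps)$-chain of length $\lceil b^2/\eps^2\rceil-1$. Hence this number is a lower bound on $D_X(b,\eps)$ and on the depth at $(b,\eps)$ of every stable scheme.
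\end{theorem}

\begin{proof}
Put $k:=\lceil b^2/\eps^2\rceil-1$. As $k<b^2/\eps^2$, there is an $a$ with $\eps<a<W(X)$ and $a\sqrt k<b$. Take $z_0,\ldots,z_k$ from Lemma~\ref{zigzag} and put $u:=z_0$. These points lie in a rectangle $Q=[0,L]\times I$, where $I\ni0$ is an interval of length $a$. We take $L$ so large that $v:=(L,0)$ satisfies $\langle v,z_i\rangle>|z_i|^2$ for all $i\in[1,k]$. As $a<W(X)$, we may regard $Q$ as a subset of an ultralimit $Y$ of $X$, in which it is closed and convex.

Let $E_1,\ldots,E_4$ be the sides of $Q$. On $Q$, the functions $d(\cdot,E_l)$ are, up to additive constants, the two coordinates and their negatives. So for each $i\in[1,k]$ there are $\nu_i\in\R$ and $\mu_{il}\geq0$ such that the function
$$F_i:=\nu_i+\sum_{l=1}^4\mu_{il}\,d(\cdot,E_l),$$
defined on all of $Y$, equals $|z_i|^2-\langle\cdot,z_i\rangle$ on $Q$.\medbreak

\noindent{\bf Claim.} If $x\in Y$, $F_i(x)\leq0$ and $d(u,x)\leq|z_i|$, then $x=z_i$.\\[1mm]
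\noindent{\bf Proof of claim:} Put $x':=P_Qx$. Since $P_Q$ is nonexpansive and fixes the points of each $E_l$, we have $F_i(x')\leq F_i(x)\leq0$, that is, $\langle x',z_i\rangle\geq|z_i|^2$. By \eqref{pyth}, $|x'|^2+d^2(x,x')\leq|z_i|^2$. These two inequalities force $x'=z_i$ and $x=x'$.\hfill$\blacksquare$\medbreak

Represent $u$ by $(u^n)$ and the corners of $Q$ by four sequences in $X$, and let $E_l^n$ be the corresponding segments. Define $F_i^n:X\to\R$ like $F_i$, with $E_l^n$ in place of $E_l$. These functions are convex and continuous, and $\lim_\omega F_i^n(x^n)=F_i(x)$ whenever $(x^n)$ represents $x$. The sets
$$C_i^n:=\{x\in X\mid F_j^n(x)\leq0\text{ for all }j\in[1,i]\}$$
are closed and convex, and they decrease with $i$.

For $t\in(0,1)$, the point $x:=(1-t)z_i+tv$ satisfies $F_j(x)<0$ for all $j\in[1,i]$. So if $(x^n)$ represents it, then $x^n\in C_i^n$ for $\omega$-almost all $n$. Thus $\omega$-almost all $C_i^n$ are nonempty and, letting $t\to0$, we get $\lim_\omega d(u^n,C_i^n)\leq|z_i|$. By the claim, the sequence $(P_{C_i^n}u^n)_n$ represents $z_i$.

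Since $|z_i-z_{i-1}|>\eps$ and $|z_k|<b$, the points $u^n,P_{C_1^n}u^n,\ldots,P_{C_k^n}u^n$ form a $(b,\eps)$-chain for $\omega$-almost all $n$. Proposition~\ref{realize} gives the rest.
\end{proof}

\begin{theorem}\label{low-small}
Assume that $X$ is not an $\R$-tree and let $\delta\in(0,1)$. Then there are $b_0,M>0$ such that for all $b\in(0,b_0]$ and $\eps\in(0,b/M]$, the space $X$ contains a $(b,\eps)$-chain of length at least $(1-\delta)b^2/\eps^2$. Hence, for such $b$ and $\eps$, this number is a lower bound on $D_X(b,\eps)$ and on the depth at $(b,\eps)$ of every stable scheme.
\end{theorem}

\begin{proof}
Take $\eta\in(0,1/4)$ so small that $\kappa:=(1-\eta)^2(1-2\sqrt\eta)$ satisfies $(1-\eta)\kappa^2>1-\delta$. Apply Lemma~\ref{sector} and put $b_0:=\eta R$. Given $b\leq b_0$ and $\eps$, put
$$K:=\left\lceil\frac{\kappa^2b^2}{\eps^2}\right\rceil-1,\qquad i_0:=\lceil\eta K\rceil,\qquad\lambda_i:=\sqrt{\frac{1-\eta}{i+1}}.$$
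We choose $M$ so large that $b/\eps\geq M$ implies
$$(1-\eta)K\geq(1-\delta)\frac{b^2}{\eps^2},\qquad\lambda_{i_0}\leq\ell,\qquad\frac{i_0+1}{i_0+2}\geq1-\eta.$$

Divide $[0,\ell]$ into $\lfloor\ell/\lambda_{i_0}\rfloor$ equal intervals. Their common length $\lambda$ lies in $[\lambda_{i_0},2\lambda_{i_0}]$. By the triangle inequality for angles, one of them, say $[a,a+\lambda]$, satisfies $\angle(\sigma_a,\sigma_{a+\lambda})\geq(1-\eta)\lambda$. For $a\leq s\leq t\leq a+\lambda$, it follows that
\begin{equation}\label{defect}
\angle(\sigma_s,\sigma_t)\geq(1-\eta)\lambda-(s-a)-(a+\lambda-t)=t-s-\eta\lambda.
\end{equation}

For $i\in[i_0,K]$, put $r_i:=b\sqrt{i/K}$, and put $s_i:=a$ if $i$ is even and $s_i:=a+\lambda_i$ if $i$ is odd. For $j>i$ we have $|s_j-s_i|\leq\lambda_i$, while $1-r_i/r_{i+1}\geq1/(2(i+1))$. So \eqref{nest} holds and, with $z_i:=\sigma_{s_i}(r_i)$, the points $u,z_{i_0},\ldots,z_K$ form a chain. Its length is $K-i_0+1\geq(1-\eta)K$, and $d(u,z_K)=b$.

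It remains to estimate the steps. The first is $r_{i_0}\geq b/\sqrt K>\eps$. Let $i\in[i_0,K-1]$ and $\theta_i:=\angle_u(z_i,z_{i+1})$. We have $|s_{i+1}-s_i|\geq\lambda_{i+1}$ and
$$\lambda\leq2\lambda_{i_0}\leq2\lambda_{i+1}\sqrt{\frac{K+1}{\eta K+1}}\leq\frac{2\lambda_{i+1}}{\sqrt\eta},$$
so \eqref{defect} gives $\theta_i\geq(1-2\sqrt\eta)\lambda_{i+1}$. Also $\theta_i\leq\ell\leq\eta$, so $\sin\theta_i\geq(1-\eta)\theta_i$. By \eqref{sine},
$$d(z_i,z_{i+1})\geq r_{i+1}\sin\theta_i\geq\frac b{\sqrt K}(1-\eta)^{3/2}(1-2\sqrt\eta)\sqrt{\frac{i+1}{i+2}}\geq\frac{\kappa b}{\sqrt K}>\eps.$$
We conclude by Proposition~\ref{realize}.
\end{proof}

The exponent $2$ can even be witnessed by a single problem.

\begin{theorem}\label{variation}
Assume that $X$ is not an $\R$-tree. For every stable scheme there are $u\in X$, a Lipschitz convex $f:X\to\R$ with a minimizer and indices $m_1<m_2<\cdots$ such that
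$$\sum_{i=1}^\infty d^q(x^f_{m_i},x^f_{m_{i+1}})=\infty\qquad\text{for all }q\in[1,2).$$
\end{theorem}

\begin{proof}
Apply Lemma~\ref{sector} with $\eta=1/2$. Repeated bisection of $[0,\ell]$ gives nested intervals $I_j$, $j\geq1$, of length $2^{-j}\ell$, such that the geodesics corresponding to the endpoints of $I_j$ form an angle of at least $2^{-j-1}\ell$.

Split the positive integers into consecutive blocks, the $j$-th having $\lceil4^j/j^2\rceil+1$ elements. For $i$ in the $j$-th block, let $s_i$ alternate between the endpoints of $I_j$ and let $r_{i+1}:=r_i/(1-4^{-j})$. Since $\sum_j4^{-j}(\lceil4^j/j^2\rceil+1)<\infty$, we may choose $r_1>0$ so that all $r_i$ are at most $R/2$. Then \eqref{nest} holds and we get an infinite chain $(z_i)$.

By \eqref{sine}, consecutive points within the $j$-th block are at distance at least $r_1\sin(2^{-j-1}\ell)$. Hence $\sum_id^q(z_i,z_{i+1})=\infty$ for all $q<2$. Now apply Proposition~\ref{realize}(ii) and Minkowski's inequality.
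\end{proof}

\section{Upper bounds and the gap theorems}\label{sec:up}

\subsection{Preparatory lemmas}

Call a triple $(u,y,z)$ {\it obtuse} if $y=P_{[u,y]}z$. If $y=P_Cu$ and $z\in C$, then $(u,y,z)$ is obtuse, as one sees by applying \eqref{pyth} to the points of $[u,y]$. The geometry of $X$ will enter the upper bounds only through the following notion.

\begin{definition}
Let $\rho>0$. A {\em $\rho$-gauge} is a continuous nondecreasing $\psi:[0,\infty)\to[0,\infty)$ such that $\psi(d(u,z))\geq\psi(d(u,y))+1$ for every obtuse triple $(u,y,z)$ in $X$ with $d(y,z)\geq\rho$.
\end{definition}

By \eqref{pyth}, $r\mapsto r^2/\rho^2$ is always a $\rho$-gauge. In an $\R$-tree, obtuse triples satisfy $d(u,z)=d(u,y)+d(y,z)$, so $r\mapsto r/\rho$ is one. In general, a linear gauge exists above the flat width.

\begin{lemma}\label{linear}
If $\rho>W(X)$, then there is an $s>0$ such that $r\mapsto r/s$ is a $\rho$-gauge.
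\end{lemma}

\begin{proof}
Otherwise there are obtuse triples $(u^n,y^n,z^n)$ with $d(y^n,z^n)\geq\rho$ and $d(u^n,z^n)\leq r_n+1/n$, where $r_n:=d(u^n,y^n)$. Moving $z^n$ towards $y^n$ preserves obtuseness and the last inequality, so we may assume that $d(y^n,z^n)=\rho$. By \eqref{pyth}, $r_n^2+\rho^2\leq(r_n+1/n)^2$, so $r_n\to\infty$.

Let $t>0$ and, for large $n$, let $v^n\in[y^n,u^n]$ be at distance $t$ from $y^n$. By \eqref{cat},
$$d^2(z^n,v^n)\leq\left(1-\frac t{r_n}\right)\rho^2+\frac t{r_n}\left(r_n+\frac1n\right)^2-t(r_n-t),$$
and the right-hand side tends to $\rho^2+t^2$. In the ultralimit with base points $y^n$, we thus get points $y$, $z$, $v$ with $d(y,z)=\rho$, $d(y,v)=t$, $y=P_{[v,y]}z$ and $d^2(z,v)\leq\rho^2+t^2$. The angle $\angle_y(z,v)$ is at least $\pi/2$ and its comparison angle is at most $\pi/2$, so both equal $\pi/2$.

By the flat triangle lemma, the ultralimit contains a solid Euclidean right triangle with legs $\rho$ and $t$. As $t$ is arbitrary, it contains rectangles of any length and of any width less than $\rho$. Hence $W(X)\geq\rho$, a contradiction.
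\end{proof}

The following is a version of the flat plane theorem without compactness assumptions.

\begin{lemma}\label{hyp}
$W(X)<\infty$ if and only if $X$ is Gromov hyperbolic.
\end{lemma}

\begin{proof}
If $X$ is Gromov hyperbolic with constant $\delta$, then so are its ultralimits. In a flat square of side $w$, the midpoint of a diagonal is at distance $w/2$ from the sides. Hence $W(X)\leq2\delta$.

Conversely, let $\rho>W(X)$ and take $s$ from Lemma~\ref{linear}. Every obtuse triple in $X$ satisfies
$$d(u,z)\geq d(u,y)+\frac s\rho\,d(y,z)-s.$$
For $d(y,z)<\rho$ this follows from \eqref{pyth}. Otherwise, apply the gauge to the point of $[y,z]$ at distance $\rho$ from $y$ and use the convexity of $d(u,\cdot)$.

Let $(u,y,z)$ be an obtuse triple in an asymptotic cone $Z$, represented by $(u^n,y^n,z^n)$. Replacing $y^n$ by $P_{[u^n,y^n]}z^n$, which also represents $y$, we may assume that these triples are obtuse. After rescaling, the additive constant disappears, so $d(u,z)\geq d(u,y)+\frac s\rho d(y,z)$ in $Z$. Therefore $(b,\eps)$-chains in $Z$ have length at most $\rho b/(s\eps)$, and $Z$ is an $\R$-tree by Theorem~\ref{low-small}. As $Z$ was arbitrary, $X$ is Gromov hyperbolic.
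\end{proof}

To pass from gauges to the algorithm, we need one lemma for the anchoring step and one for the resolvent step.

\begin{lemma}\label{descent}
Let $\psi$ be a $\rho$-gauge, $\rho'>\rho$, $b>0$ and $\tau\in(0,1)$. There is a $c>0$ such that, whenever
$$d(u,y)\leq2b,\qquad d(u,z)\leq b,\qquad d(y,z)\geq\rho',\qquad\psi(d(u,z))\leq\psi(d(u,y))+\tau$$
and $0\leq\alpha\leq c/(2b)$, we have $d(\alpha u+(1-\alpha)y,z)\leq d(y,z)-c\alpha$.
\end{lemma}

\begin{proof}
Take $0<c\leq\min(b,\rho'-\rho)$ so small that $\psi$ varies by less than $1-\tau$ on each subinterval of $[0,2b]$ of length at most $\sqrt{6bc}$. Put $y':=P_{[u,y]}z$, so that $(u,y',z)$ is obtuse.

Suppose that $d(y',z)>d(y,z)-c$. Then $d(y',z)\geq\rho$. Since $d(y,z)\leq3b$, inequality \eqref{pyth} gives $d^2(y,y')\leq d^2(y,z)-d^2(y',z)\leq6bc$. Hence
$$\psi(d(u,z))\geq\psi(d(u,y'))+1>\psi(d(u,y))+\tau,$$
a contradiction. So $d(y',z)\leq d(y,z)-c$. In particular $d(y,y')\geq c$, so $y'=\beta u+(1-\beta)y$ with $c/(2b)\leq\beta\leq1$. By convexity, $d(\alpha u+(1-\alpha)y,z)\leq d(y,z)-c\alpha/\beta\leq d(y,z)-c\alpha$.
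\end{proof}

\begin{lemma}\label{asreg}
For each $b>0$ there is a nonincreasing sequence $(e_n)$ tending to $0$ such that, for all sequences in $\cH_X(b)$, the points $y_n:=T_nx_n$ satisfy $d(y_n,T_0y_n)\leq e_n$.
\end{lemma}

\begin{proof}
Let $1\leq K\leq n$ and $m:=n+1-K$. Put $v_m:=x_m$ and $v_{j+1}:=T_jv_j$ for $j\in[m,n]$. Since $d(x_{j+1},v_{j+1})\leq d(x_j,v_j)+2b\alpha_j$, we have $d(y_n,v_{n+1})\leq d(x_n,v_n)\leq2b\sum_{j=m}^{n}\alpha_j$.

By \eqref{fejer}, $\sum_{j=m}^nd^2(v_j,v_{j+1})\leq b^2$, so $d(v_j,v_{j+1})/\gamma_j\leq b/(\gamma\sqrt K)$ for some $j\in[m,n]$. Repeated use of \eqref{mono} gives the same bound for $d(v_{n+1},T_0v_{n+1})/\gamma_0$. Therefore
$$d(y_n,T_0y_n)\leq\frac{\gamma_0b}{\gamma\sqrt K}+4b\sum_{j=n+1-K}^{n}\alpha_j.$$
Letting $n\to\infty$ and then $K\to\infty$, we see that the left-hand side, which never exceeds $2b$, tends to $0$ uniformly over $\cH_X(b)$.
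\end{proof}

\begin{proposition}\label{upper}
If $\psi$ is a $\rho$-gauge and $\eps>2\rho$, then $D_X(b,\eps)\leq\psi(b)$ for all $b>0$.
\end{proposition}

\begin{proof}
Put $k:=\lfloor\psi(b)\rfloor$ and take $\tau$ with $\psi(b)/(k+1)<\tau<1$. Take $\rho'>\rho$ and $\delta>0$ with $\rho'+2\delta=\eps/2$, and let $c$ and $(e_n)$ be given by Lemmas~\ref{descent} and~\ref{asreg}. Let $n_*$ be such that $2b\alpha_n\leq\min(c,\delta)$ for all $n\geq n_*$. Define the nondecreasing functions
\begin{align*}
h_1(m)&:=\min\Big\{l>m\ \Big|\ c\sum_{n=m}^{l-1}\alpha_n>3b+\delta\Big\},\\
h_2(m)&:=\min\Big\{l\geq\max(m,n_*)\ \Big|\ e_l\sum_{n=0}^m\Big(2+\frac{\gamma_n}{\gamma_0}\Big)\leq\delta\Big\},
\end{align*}
and put $h:=h_1\circ h_2$.

Let $(x_n)\in\cH_X(b)$, $y_n:=T_nx_n$ and $g:\N\to\N$. Put $m_0:=h_2(0)$, $N_i:=h_1(m_i)$ and $m_{i+1}:=h_2(\wt g(N_i))$. Then $N_i=(h\circ\wt g)^{(i)}(h(0))$, and $(N_i)$ is increasing. The sets
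$$A_i:=\{z\in X\mid d(z,T_0z)\leq e_{m_i}\}$$
contain $p$, so the numbers $a_i:=\psi(d(u,A_i))$ lie in $[0,\psi(b)]$. Hence there is an $i\leq k$ with $a_{i+1}<a_i+\tau$. Choose $z\in A_{i+1}$ with $\psi(d(u,z))\leq a_i+\tau$. Replacing $z$ by $p$ if $p$ is nearer to $u$, we may assume that $d(u,z)\leq b$.

Put $M:=\wt g(N_i)$ and $\xi_n:=d(z,T_nz)$. By \eqref{compare}, $\xi_n\leq(2+\gamma_n/\gamma_0)e_{m_{i+1}}$, so $\sum_{n\leq M}\xi_n\leq\delta$. For $n\geq m_i$ we have $y_n\in A_i$, and thus $\psi(d(u,z))\leq\psi(d(u,y_n))+\tau$. For each such $n$ there are two cases.

{\bf Case I.} $d(y_n,z)<\rho'$. Then $d(x_{n+1},z)\leq\rho'+2b\alpha_n\leq\rho'+\delta$.

{\bf Case II.} $d(y_n,z)\geq\rho'$. Then, by Lemma~\ref{descent},
$$d(x_{n+1},z)\leq d(y_n,z)-c\alpha_n\leq d(x_n,z)+\xi_n-c\alpha_n.$$

Since $d(x_{m_i},z)\leq3b$, the definition of $h_1$ shows that Case II cannot hold for all $n\in[m_i,N_i-1]$. So, given $l\in[N_i,M]$, there is a last $n\in[m_i,l-1]$ for which Case I holds. Using Case II at the later indices, we get
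$$d(x_l,z)\leq\rho'+\delta+\sum_{j\leq M}\xi_j\leq\frac\eps2.$$
Thus $N:=N_i\leq N_k$ is as required.
\end{proof}

Call the parameters {\it slowly varying} if, in addition to \eqref{adm}, $(\gamma_n)$ is constant, $(\alpha_n)$ is nonincreasing and $1/\alpha_{n+1}-1/\alpha_n\to0$. This is essentially the condition of Lions \cite{Lio77}, under which the iterates are known to follow the resolvent curve. It allows us to remove the factor $2$. For the quadratic gauge, the counting argument below is that of \cite{Koh11,KohLeu12}.

\begin{proposition}\label{upper-slow}
If the parameters are slowly varying, $\psi$ is a $\rho$-gauge and $\eps>\rho$, then $D_X(b,\eps)\leq\psi(b)$ for all $b>0$.
\end{proposition}

\begin{proof}
Let $(x_n)\in\cH_X(b)$. By \eqref{compare}, all the $T_n$ are equal to one mapping $T$. Let $z_n$ be the fixed point of the contraction $z\mapsto\alpha_nu+(1-\alpha_n)Tz$. By convexity, $d(z_n,p)\leq d(u,p)\leq b$.

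Let $m\leq n$ and $v:=\alpha_nu+(1-\alpha_n)Tz_m$. Then $z_m\in[u,v]$ and
\begin{equation}\label{track}
d(z_m,v)\leq2b(\alpha_m-\alpha_n),\qquad d(v,z_n)\leq(1-\alpha_n)d(z_m,z_n).
\end{equation}
If $v\neq z_m$, the convexity of $d(\cdot,z_n)$ on $[u,v]$ shows that $(u,z_m,z_n)$ is obtuse. If $v=z_m$, then $z_n=z_m$ and this is trivial. Similarly, either $z_m=u$, or $z_m\neq Tz_m$ and $d(Tz_m,p)\leq d(z_m,p)$; in both cases $(u,z_m,p)$ is obtuse. By \eqref{pyth}, the sequence $(d(u,z_n))$ is therefore nondecreasing and bounded by $b$.

By \eqref{track}, $d(z_n,z_{n+1})\leq2b(\alpha_n-\alpha_{n+1})/\alpha_{n+1}$, so
$$d(x_{n+1},z_{n+1})\leq(1-\alpha_n)d(x_n,z_n)+\alpha_n\cdot2b\left(\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\right).$$
The sequence which starts at $2b$ and satisfies this recurrence with equality tends to $0$ \cite[Lemma 2.10]{Sip22}. So there is an $n_*$, the same for all of $\cH_X(b)$, such that $d(x_n,z_n)\leq(\eps-\rho)/2$ for all $n\geq n_*$.

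Put $h(n):=\max(n,n_*)$ and, given $g$, put $N_i:=(h\circ\wt g)^{(i)}(h(0))=\wt g^{(i)}(n_*)$. There is an $i\leq\lfloor\psi(b)\rfloor$ with $\psi(d(u,z_{N_{i+1}}))<\psi(d(u,z_{N_i}))+1$. For $m,n\in[N_i,N_{i+1}]$, the gauge property then gives $d(z_m,z_n)<\rho$, and hence $d(x_m,x_n)\leq\eps$.
\end{proof}

With the quadratic gauge, Proposition~\ref{upper} gives $D_X(b,\eps)=O(b^2/\eps^2)$ in every space. So the lower bounds of Section~\ref{sec:low} have the right order.

\subsection{Main results}

Recall that $X$ is an arbitrary complete CAT(0) space and that the parameters satisfy \eqref{adm}. We begin with the dependence on $b$.

\begin{theorem}\label{gap-large}
Let $\eps>0$.
\begin{enumerate}[(i)]
\item If $\eps<W(X)$, then $D_X(b,\eps)\geq\lceil b^2/\eps^2\rceil-1$ for all $b>0$. Equality holds if the parameters are slowly varying and $b^2/\eps^2$ is not an integer.
\item If $\eps>2W(X)$, or if the parameters are slowly varying and $\eps>W(X)$, then there is a $C$, depending only on $X$ and $\eps$, such that $D_X(b,\eps)\leq Cb$ for all $b>0$.
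\end{enumerate}
\end{theorem}

\begin{proof}
The inequality in (i) is Theorem~\ref{low-large}. For slowly varying parameters, apply Proposition~\ref{upper-slow} to the gauge $r^2/\rho^2$ and let $\rho$ increase to $\eps$. This gives $D_X(b,\eps)\leq b^2/\eps^2$, and hence the equality. For (ii), choose $\rho>W(X)$ with $2\rho<\eps$, respectively $\rho<\eps$, and combine Lemma~\ref{linear} with Proposition~\ref{upper}, respectively Proposition~\ref{upper-slow}.
\end{proof}

\begin{corollary}
The following are equivalent:
\begin{enumerate}[(a)]
\item $X$ is Gromov hyperbolic;
\item for every large enough $\eps$ there is a $C$ such that $D_X(b,\eps)\leq Cb$ for all $b>0$;
\item $D_X(b,\eps)<\lceil b^2/\eps^2\rceil-1$ for at least one pair $(b,\eps)$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Lemma~\ref{hyp} and Theorem~\ref{gap-large}, (a) implies (b) and (c) implies (a). Taking $b$ large shows that (b) implies (c).
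\end{proof}

We now turn to the dependence on $\eps$.

\begin{theorem}\label{gap-small}
The following are equivalent:
\begin{enumerate}[(a)]
\item $X$ is an $\R$-tree;
\item $D_X(b,\eps)\leq2b/\eps$ for all $b,\eps>0$;
\item $\liminf_{\eps\to0}\eps^2D_X(b,\eps)=0$ for some $b>0$;
\item for every $u\in X$ and every Lipschitz convex $f:X\to\R$ with a minimizer, the Tikhonov path $(J_{\lambda f}u)_{\lambda>0}$ has finite length.
\end{enumerate}
\end{theorem}

\begin{proof}
To get (b) from (a), apply Proposition~\ref{upper} to the gauge $r/\rho$ and let $\rho$ increase to $\eps/2$. Clearly, (b) implies (c). If (a) fails, then (c) fails by Theorem~\ref{low-small} and the monotonicity of $D_X$ in $b$, and (d) fails by Theorem~\ref{variation} and Lemma~\ref{schemes}.

It remains to derive (d) from (a). Put $z_\lambda:=J_{\lambda f}u$. By minimality, $z_\lambda$ is the projection of $u$ onto $\{f\leq f(z_\lambda)\}$, and this set contains $\argmin f$ and every $z_\mu$ with $\mu\geq\lambda$. So $(u,z_\lambda,z_\mu)$ is obtuse, which in an $\R$-tree gives $d(z_\lambda,z_\mu)=d(u,z_\mu)-d(u,z_\lambda)$. Hence the length of the path is at most $d(u,\argmin f)$.
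\end{proof}

The linear bounds have the best possible order. Indeed, if $X$ contains a segment of length $b$, then its terminal subsegments yield a $(b,\eps)$-chain of length $\lceil b/\eps\rceil-1$.

\subsection{Concrete examples}

The flat strip $\R\times[0,w]$ has flat width $w$, so the threshold in Theorem~\ref{gap-large} takes every positive value. For the hyperbolic plane $\Hh$, the same methods give explicit bounds at all scales.

\begin{proposition}
Put $\Lambda(b,\eps):=\log\cosh b/\log\cosh\eps$. Then, for all $b,\eps>0$,
$$\lceil\Lambda(b,\eps)\rceil-1\leq D_\Hh(b,\eps)\leq\Lambda(b,\eps/2).$$
If the parameters are slowly varying, then also $D_\Hh(b,\eps)\leq\Lambda(b,\eps)$.
\end{proposition}

\begin{proof}
By the hyperbolic law of cosines, obtuse triples satisfy $\cosh d(u,z)\geq\cosh d(u,y)\cosh d(y,z)$. So $\Lambda(\cdot,\rho)$ is a $\rho$-gauge, and the upper bounds follow from Propositions~\ref{upper} and~\ref{upper-slow}.

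Let $1\leq k<\Lambda(b,\eps)$ and take $a>\eps$ with $k\leq\Lambda(b,a)$. Define $r_i$ by $\cosh r_i=(\cosh a)^i$. The right triangle with legs $r_i$ and $a$ has hypotenuse $r_{i+1}$. Its angle $\theta_i$ opposite to the leg $a$ satisfies $\tan\theta_i=\tanh a/\sinh r_i$, so it decreases with $i$. In polar coordinates centered at $u$, put $z_i:=(r_i,\vartheta_i)$, where $\vartheta_1:=0$ and $\vartheta_{i+1}:=\vartheta_i+(-1)^i\theta_i$. Then $[z_i,z_{i+1}]$ has length $a$ and is perpendicular to $[u,z_i]$.

Let $H_i$ be the closed half-plane bounded by the line through $z_i$ and $z_{i+1}$ and not containing $u$, so that $z_i=P_{H_i}u$. For $j>i$, the angle $\vartheta_j$ lies between $\vartheta_i$ and $\vartheta_{i+1}$, and $r_j\geq r_{i+1}$. So $[u,z_j]$ meets $[z_i,z_{i+1}]$, and hence $z_j\in H_i$. The sets $C_i:=\bigcap_{j\leq i}H_j$ thus give a $(b,\eps)$-chain of length $k$, and Proposition~\ref{realize} applies.
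\end{proof}

For instance, take $\gamma_n=1$, $\alpha_n=1/\sqrt{n+1}$, $b=10$ and $\eps=0.3$. The upper and lower bounds then coincide in each of the following spaces.
\begin{center}
\begin{tabular}{c|c|c|c|c}
$X$ & any unbounded $\R$-tree & $\Hh$ & $\R\times[0,1]$ & any non-hyperbolic space\\
\hline
$D_X(b,\eps)$ & $33$ & $209$ & $1111$ & $1111$
\end{tabular}
\end{center}

\end{document}
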